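\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1. }\em}{\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{Faster Online Subgraph Detection in the Cell Probe Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{online subgraph detection}: preprocess an $n$-vertex graph $G$ so
that, given a vertex set $S$, one can decide whether $G[S]$ contains a fixed
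pattern $H$. When $H$ is an edge, Larsen and Williams [SODA'17] showed that
$O(n^{3/2})$ cell probes suffice. For a triangle, their method saves no polynomial
factor over reading the whole graph.

We show that every fixed pattern has a truly subquadratic solution in the cell
probe model, where computation is free. If $H$ has $k$ edges, then
$O(n^{2-1/(k+1)})$ probes suffice, deterministically and in the worst case. For
triangles this is $O(n^{7/4})$. The data structure consists of the adjacency
matrix and $O(n^{2-1/(k+1)}\log n)$ bits of advice. It is an instance of a general
theorem on queries that are constant-width formulas in the stored bits, which we
prove by running a hypergraph container algorithm online.

For cliques, we prove a matching trade-off between advice and probes, up to
$n^{o(1)}$ factors, in a restricted model: the data structure stores the adjacency
matrix, and its advice may assert only clauses on $n^{o(1)}$ entries each. If the
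clauses have fewer than $k$ entries, then advice and probes together must amount
to $n^{2-o(1)}$.
\end{abstract}

\section{Introduction}

This paper is about the following problem, in which $H$ is a fixed graph.

\begin{problem}[Online $H$-Detection]
Preprocess a graph $G=(V,E)$ on $n$ vertices. Sets $S\subseteq V$ then arrive one
at a time. For each, decide whether the induced subgraph $G[S]$ contains a copy
of $H$.
\end{problem}

When $H$ is a single edge, these are independent set queries~\cite{BW}. They are
equivalent to Boolean vector-matrix-vector queries, which lie behind most
applications of the Online Matrix-Vector (OMV) conjecture~\cite{HKNS}. Larsen and
Williams~\cite{LW} discovered that such queries can be answered while looking at
very little of the graph. In the cell probe model with $w$-bit words, they used
$O(n^{3/2}/\sqrt w)$ probes for $u^TMv$ and $O(n^{7/4}/\sqrt w)$ probes for $Mv$.
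Chakraborty, Kamma and Larsen~\cite{CKL} improved the second bound to
$\tilde O(n^{3/2})$, with a matching lower bound for succinct systematic data
structures. Hu and Polak~\cite{HP} carried subquadratic bounds over to several
non-Boolean matrix-vector products.

We ask whether this phenomenon is special to edges. \emph{Can one tell whether
$G[S]$ contains a triangle, or a $10$-clique, with $O(n^{2-\eps})$ probes?}

The data structure of~\cite{LW} stores a list of all-zero submatrices, and a query
inspects the entries that the list leaves uncovered. For triangles, one would store
$Z$ triangle-free vertex sets and inspect the uncovered triples. Ignoring the word
size, the same analysis gives a cost of $Zn+n^3/Z$, which is at least $n^2$ for
every $Z$. We know of no earlier $O(n^{2-\eps})$ bound for triangles, even with
arbitrary polynomial space, and we have not seen the question posed. Deng, Lu and
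Tao~\cite{DLT} study subgraph queries in which $S$ is an interval of a fixed vertex
order. There, unlike here, only polynomially many queries are possible.

\subsection{Our Results}

We work in the cell probe model, with words of at least logarithmic size. Only
memory accesses are charged. As in the cell probe results of~\cite{LW,CKL}, our
preprocessing uses exhaustive search, and we claim no word-RAM speedup. A data
structure is \emph{systematic} if it stores its input verbatim together with an
\emph{advice} string. The length of the advice is its \emph{redundancy}. Hidden
constants may depend on $H$ and $k$.

\paragraph{Every fixed pattern.} The answer to our question is yes.

\begin{theorem}\label{thm:H}
Let $H$ be a fixed graph with $k\ge1$ edges. There is a deterministic systematic
data structure with redundancy $O(n^{2-1/(k+1)}\log n)$ that, given $S$, lists all
vertices lying in a copy of $H$ in $G[S]$, using $O(n^{2-1/(k+1)})$ cell probes in
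the worst case.

More generally, for every $1\le D\le n^{1/k}$, there is one with redundancy
$O((n^2\log n)/D)$ whose queries read the advice and $O(nD^k)$ entries of the
adjacency matrix. The same bounds hold for induced copies of an $h$-vertex pattern,
$h\ge 2$, with $k=\binom h2$.
\end{theorem}

The exponent is $7/4$ for triangles and $13/7$ for $4$-cliques. For an edge it is
the known exponent $3/2$.

\paragraph{All queries of bounded width.} Graphs play no special role in the proof.
Let the stored data be $x\in\{0,1\}^N$. A \emph{literal} is a statement
``$x_i=0$'' or ``$x_i=1$''. A \emph{term} is a nonempty set of at most $k$
literals. It is \emph{true} if all its literals hold, and \emph{false} otherwise.

\begin{definition}
A query problem has \emph{width $k$, query length $q$ and $g$ hits} if its queries
are strings $y\in\{0,1\}^q$, and each can be answered by a deterministic procedure
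$P(y)$ of the following kind. The procedure accesses $x$ only by asking whether
terms are true. It may ask any finite number of questions, adaptively, but it
receives the answer ``yes'' at most $g$ times.
\end{definition}

For example, evaluating a formula chosen from a fixed family of $2^q$ $k$-CNF
formulas takes one hit: ask about each clause until a violated one is found.
Counting only the unexpected answers of an adaptive procedure is familiar from
quantum query complexity~\cite{LL}.

\begin{theorem}\label{thm:general}
Consider a query problem on $N$ bits with constant width $k$, query length $q$ and
$g\ge1$ hits, and let $m=g+q/\log N$. For every $1\le D\le N$, it has a
deterministic systematic data structure with redundancy $O((N\log N)/D)$ whose
queries read the advice and $O(mD^k)$ input bits. In particular, if $m\le N$, then
$O(N^{k/(k+1)}m^{1/(k+1)})$ cell probes suffice in the worst case.
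\end{theorem}

So at constant width, a query saves a polynomial factor over reading the data
whenever its length and its number of hits are polynomially smaller than $N$. The
problems solved in~\cite{LW,CKL} have width one. Section~\ref{sec:apps} gives
applications to dynamic CNF evaluation, dynamic clique detection and Boolean matrix
products.

\paragraph{A matching lower bound for local advice.} The advice in~\cite{LW,CKL}
certifies a negative answer by revealing the values of individual entries. Ours
reveals clauses on up to $k$ entries. The next definition covers both kinds.

\begin{definition}\label{def:local}
Consider a systematic data structure for online $K_h$-detection with advice
$\xi(G)$. It is \emph{$\ell$-local} if each advice string $\xi$ can be assigned a
CNF formula $\Phi_\xi$ on the entries of the adjacency matrix, with at most $\ell$
literals per clause, such that the following hold for every $G$.
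\begin{enumerate}
\item $G$ satisfies $\Phi_{\xi(G)}$.
\item If $G[S]$ is $K_h$-free, then so is $G'[S]$ for every graph $G'$ that
satisfies $\Phi_{\xi(G)}$ and agrees with $G$ on the entries probed by the
query $S$.
\end{enumerate}
\end{definition}

There is no limit on the number of clauses, or on how the advice encodes them.
Every deterministic systematic data structure is $\binom n2$-local, so the only
restriction is on the width of the clauses. The data structures of
Theorem~\ref{thm:H} are $k$-local.

\begin{theorem}\label{thm:lower}
Fix $h\ge2$ and let $k=\binom h2$. Suppose that an $\ell$-local data structure for
online $K_h$-detection has redundancy $r$ and probes at most $t$ entries of the
adjacency matrix per query, reading its advice for free.
\begin{enumerate}
\item[(a)] If $\ell=n^{o(1)}$, then for every $1\le D\le n^{1/k}$, either
$r\ge n^{2-o(1)}/D$ or $t\ge n^{1-o(1)}D^k$. In particular,
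$r+t\ge n^{2-1/(k+1)-o(1)}$.
\item[(b)] If $1\le\ell<k$, then $r+t\ge n^{2-o(1)}$.
\end{enumerate}
\end{theorem}

For cliques, then, clauses of width less than $k$ give no polynomial saving. Clauses
of width $k$ give the trade-off of Theorem~\ref{thm:H}, and clauses of width up to
$n^{o(1)}$ do not improve it. Theorem~\ref{thm:lower} is not a lower bound for
unrestricted cell probe data structures.

Finally, Section~\ref{sec:diam} gives evidence that Theorem~\ref{thm:H} does not
extend to all first-order properties. Deciding whether $G[S]$ has diameter at most
two is as hard as high-dimensional partial match.

\subsection{Intuition}

Suppose that someone asks us, one triple at a time, whether three vertices form a
triangle, and that the answer is nearly always no. We keep a record of small sets of
pairs that are known not to be entirely present in $G$. If the new triple contains
a recorded set, we answer without looking at $G$. Otherwise we look, and record the
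result. Once some pair $e$ lies in about $D^2$ recorded triples, we look at $e$
itself. There are two cases.
\begin{enumerate}
\item If $e$ is not an edge, then all triples containing $e$ are settled for good.
\item If $e$ is an edge, then each of these $D^2$ records shrinks from three pairs
to two, and becomes much more useful.
\end{enumerate}
The shorter records are treated in the same way. However many questions are asked,
we look at $G$ only $O(n^2D^2)$ times.

By itself this is worse than reading the graph once. The gain is that only
$O(n^2/D)$ of these looks end as in the second case. The whole history can therefore
be replayed from the questions and a short list of positive outcomes. The questions
are also cheap to write down, because the $n$ bits of one set $S$ specify all the
triples inside it.

We now apply the greedy idea of Larsen and Williams. While some query would make us
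look at $G$ at least $nD^3$ times, we run it during preprocessing and store it. This
happens $O(n/D)$ times, so the advice has $\tilde O(n^2/D)$ bits. Afterwards every
query needs $O(nD^3)$ looks. The two costs balance at $D=n^{1/4}$.

Branching on the common part of many clauses is the idea of the sparsification
lemma~\cite{IPZ,CIP}, and is closely related to hypergraph
containers~\cite{BMS,ST}. The branching rule and the potential function that we use
are those of Campos and Samotij~\cite[Section 3]{CS}. Their algorithm is given its
whole hypergraph at the start. In our setting the hypergraph of false terms depends
on the data, and is unknown to the query algorithm. We therefore run their procedure
online, bound the total number of tests as well as the number of positive ones, and
use stored queries to compress the transcript.

\section{Faster Online Subgraph Detection}

We begin with the general statement.

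\begin{reminder}{Theorem~\ref{thm:general}}
For a query problem on $N$ bits with constant width $k$, query length $q$ and
$g\ge1$ hits, let $m=g+q/\log N$. For every $1\le D\le N$, there is a deterministic
systematic data structure with redundancy $O((N\log N)/D)$ whose queries read the
advice and $O(mD^k)$ input bits. If $m\le N$, then $O(N^{k/(k+1)}m^{1/(k+1)})$ cell
probes suffice.
\end{reminder}

To \emph{test} a term is to find its truth value by reading at most $k$ bits of $x$.
We place an algorithm, the \emph{sparsifier}, between the procedure $P$ and the
data. It answers the questions of $P$ while making few tests.

\begin{lemma}[Online sparsification]\label{lem:online}
Let $D\ge4k$. There is a deterministic algorithm that accesses $x$ only through
tests, and correctly answers any adaptively chosen sequence of questions ``is the
term $T$ true?'' A question whose answer is yes costs one test. Call all other tests
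\emph{paid}. Over the entire sequence, there are at most $4ND^{k-1}$ paid tests, and
at most $16kN/D$ of them come out true.
\end{lemma}

\begin{proof}
The state of the algorithm is a family $\cF$ of terms, initially empty. For a term
$A$ and an integer $j$ with $|A|<j\le k$, let
\[
\deg_j(A)=|\{B\in\cF: |B|=j,\ A\subset B\}|.
\]
Call the pair $(A,j)$ \emph{heavy} if $\deg_j(A)\ge D^{j-|A|}/(4k)$. A \emph{batch}
is a nonempty family of terms of equal size. To \emph{insert} a batch, delete from
$\cF$ every member that contains a term of the batch, and then add the batch to
$\cF$. A question $T$ is handled as follows.
\begin{enumerate}
\item {\bf Check the record.} If $T$ contains a member of $\cF$, return no.
\item {\bf Test.} Test $T$. If it is true, return yes. Otherwise insert $\{T\}$.
\item {\bf Sparsify.} While a heavy pair exists, choose a heavy pair $(A,j)$ with
$j$ minimum and, subject to this, $|A|$ maximum. Break ties by a fixed rule. Test
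$A$.
\begin{itemize}
\item If $A$ is false, insert $\{A\}$.
\item If $A$ is true, insert the batch of \emph{petals}
$\{B\setminus A: B\in\cF,\ |B|=j,\ A\subset B\}$.
\end{itemize}
When no heavy pair remains, return no.
\end{enumerate}
Every paid test is followed by exactly one insertion. It is an insertion of petals
exactly when the test comes out true.

\medskip\noindent\emph{Correctness.}
We claim that $\cF$ is always an antichain of false terms, and that no term contains
a current member of $\cF$ at the moment it is inserted. An inserted term was either
tested and found false, or equals $B\setminus A$ with $B$ false and $A$ true. In both
cases it is false. The term inserted in step~2 contains no member of $\cF$, because
of step~1. A term inserted in step~3 is a proper subset of a member of the antichain
$\cF$, so it contains no member either. The terms of a batch have equal size, and
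their supersets are deleted, so $\cF$ remains an antichain. This proves the claim.
In particular, the answers given in step~1 are correct.

\medskip\noindent\emph{Degrees stay small.}
We claim that at all times
\begin{equation}\label{eq:deg}
\deg_i(A')\le \frac{D^{i-|A'|}}{2k}\qquad\text{whenever }1\le|A'|<i\le k.
\end{equation}
The left side increases only when a batch of $i$-element terms is inserted. Just
before such an insertion, $(A',i)$ is not heavy. In step~2 this is because no pair is
heavy. In step~3 it is because $i<j$ and $j$ is minimum. So it suffices to show that
at most $D^{i-|A'|}/(4k)$ terms of the batch contain $A'$.

For a batch with one term, this follows from $D\ge4k$. For the petals of $(A,j)$, the
count is zero if $A'$ meets $A$, and is $\deg_j(A\cup A')$ otherwise. In the latter
case $|A|<|A\cup A'|<j$, so $(A\cup A',j)$ is not heavy, by the choice of $A$. Since
$i=j-|A|$, the count is less than $D^{i-|A'|}/(4k)$. This proves~\eqref{eq:deg}.

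\medskip\noindent\emph{Counting the tests.}
Give a term $B$ the weight $D^{-|B|}$, and let $\Psi$ be the total weight of $\cF$.
By~\eqref{eq:deg}, the members of $\cF$ that properly contain a given term $A$ have
total weight
\begin{equation}\label{eq:above}
\sum_{j=|A|+1}^k\deg_j(A)\,D^{-j}\le \tfrac12D^{-|A|}.
\end{equation}
Consider any one of the $2N$ literals. If it forms a member of $\cF$ by itself, then
no other member contains it. Otherwise we apply~\eqref{eq:above} to it. Either way,
the members containing it have total weight at most $1/D$. Hence $\Psi\le2N/D$ at all
times.

Each member deleted during an insertion properly contains a term of the batch.
By~\eqref{eq:above}, the insertion therefore raises $\Psi$ by at least half the
weight of the batch. Every batch has weight at least $D^{-k}$, so there are at most
$(2N/D)\cdot2D^k=4ND^{k-1}$ insertions. In particular, step~3 terminates. A batch of
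petals of size $i$ has at least $D^i/(4k)$ terms, and so has weight at least
$1/(4k)$. There are therefore at most $(2N/D)\cdot8k=16kN/D$ such batches.
\end{proof}

We now describe the data structure of Theorem~\ref{thm:general}. Replacing $D$ by
$\max(D,4k)$ changes the claimed bounds by constant factors, so assume $D\ge4k$. To
\emph{run a query $y$ from a state $\cF$} is to execute $P(y)$, with its questions
answered by the sparsifier started in state $\cF$.

\paragraph{Preprocessing.} Start with $\cF=\emptyset$ and an empty list $\cL$. While
there is a query $y$ whose run from the current state makes at least $mD^k$ paid
tests, run it, keep the resulting state, and append $y$ to $\cL$. These runs together
form one sequence of questions to the sparsifier. By Lemma~\ref{lem:online}, the loop
ends with
\[
|\cL|\le\frac{4ND^{k-1}}{mD^k}=\frac{4N}{mD}.
\]
Let $\cF_0$ be the final state. Let $Y$ be the set of terms that were tested and
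found true during the runs in $\cL$. Each came from a hit or from a true paid test,
so $|Y|\le g|\cL|+16kN/D$.

The advice is the pair $(\cL,Y)$. A term takes $O(\log N)$ bits to write, so the
redundancy is
\[
O\big(q|\cL|+(|Y|+1)\log N\big)
=O\Big(m|\cL|\log N+\frac{N\log N}{D}\Big)=O\Big(\frac{N\log N}{D}\Big).
\]

\paragraph{Query answering.} Given a query $y$, do the following.
\begin{enumerate}
\item {\bf Replay.} Read the advice. Starting from the empty state, run the queries
of $\cL$ in order, declaring a tested term true exactly when it belongs to $Y$.
\item {\bf Continue.} From the state so obtained, run $y$, now making real tests on
$x$. Return the output of $P(y)$.
\end{enumerate}
Both $P$ and the sparsifier are deterministic. By induction on the tests, step~1
reproduces the preprocessing runs exactly. It therefore recovers $\cF_0$ without
reading any bit of $x$. Step~2 is correct by Lemma~\ref{lem:online}. Since the
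preprocessing loop stopped at $\cF_0$, step~2 makes fewer than $mD^k$ paid tests. It
makes at most $g\le m$ other tests, so it reads $O(mD^k)$ bits of $x$.

The advice occupies $O(N/D)$ cells, so a query makes $O(N/D+mD^k)$ probes in total.
For $m\le N$, the choice $D=(N/m)^{1/(k+1)}$ gives $O(N^{k/(k+1)}m^{1/(k+1)})$. This
completes the proof of Theorem~\ref{thm:general}. \hfill$\Box$

\paragraph{Discussion.} The advice determines the $k$-CNF formula
$\Phi=\bigwedge_{B\in\cF_0}\neg B$, which $x$ satisfies. Suppose that $x'$ also
satisfies $\Phi$, and agrees with $x$ on the bits read by a query $y$. Then the run
of $y$ from $\cF_0$ is the same on $x'$ as on $x$. All members of $\cF_0$ are false
for $x'$, and insertions preserve this. So every answer given to $P(y)$ is also
correct for $x'$, and so is its output. For clique detection, this says that the data
structure is $k$-local.

\subsection{Applications}\label{sec:apps}

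\paragraph{Subgraph detection.} Our main application needs only a suitable
procedure $P$.

\begin{reminder}{Theorem~\ref{thm:H}}
For a fixed $H$ with $k$ edges and $1\le D\le n^{1/k}$, the vertices lying in copies
of $H$ in $G[S]$ can be listed from $O((n^2\log n)/D)$ bits of advice and $O(nD^k)$
entries of the adjacency matrix. In particular, $O(n^{2-1/(k+1)})$ cell probes
suffice. For induced copies of an $h$-vertex pattern, take $k=\binom h2$.
\end{reminder}

\begin{proof}
Let $x$ be the $N=\binom n2$ entries of the adjacency matrix, and describe $S$ by
$q=n$ bits. The procedure $P(S)$ goes through the injective maps from $V(H)$ to $S$
in a fixed order. All vertices are initially unmarked. If every vertex in the image
of the current map is marked, the procedure skips it. Otherwise it asks whether the
images of the $k$ edges of $H$ are all present, and if so it marks every vertex in
the image. For induced copies, the term specifies all $\binom h2$ pairs in the image.

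At the end, the marked vertices are exactly those that lie in a copy of $H$ in
$G[S]$. Each hit marks a new vertex, so we may take $g=n$, and $m=O(n)$. Now apply
Theorem~\ref{thm:general}. The bound on cell probes comes from $D=n^{1/(k+1)}$.
\end{proof}

\paragraph{Dynamic formulas and graphs.} A short log of recent updates can be treated
as part of the query.

\begin{corollary}
Let $k$ be constant, and let $\varphi$ be a $k$-CNF formula on $N$ variables that is
built into the algorithm. In the cell probe model, an assignment can be maintained
under bit flips with $O(N^{1-1/(k+2)})$ amortized probes per flip, so that $\varphi$
can be evaluated at any time with $O(N^{1-1/(k+2)})$ worst-case probes. In
particular, for a fixed $H$ with $k$ edges, one can maintain whether a graph contains
$H$, under edge insertions and deletions, with $O(n^{2-2/(k+2)})$ amortized probes
per update.
\end{corollary}

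\begin{proof}
Let $u=\lceil N^{1/(k+2)}\rceil$. Store a snapshot $x$ of the assignment and a log
$y$ of the fewer than $u$ flips made since the snapshot. Given $y$, the statement
that a particular clause is currently violated is a term about $x$. Evaluating
$\varphi$ is thus a query problem on $x$ with width $k$, query length $O(u\log N)$
and one hit. By Theorem~\ref{thm:general}, it takes
$O(u+N^{k/(k+1)}u^{1/(k+1)})=O(N^{1-1/(k+2)})$ probes, including the reading of the
log. On every $u$th flip, read the snapshot and the log, and write a new snapshot and
new advice. This costs $O(N)$ probes, or $O(N/u)$ per flip.
\end{proof}

\paragraph{Entries of a Boolean product.} When there are only polynomially many
queries and one hit, we have $m=O(1)$. The number of input bits read then depends
only on $D$ and $k$.

\begin{corollary}
For Boolean $n\times n$ matrices $A,B$ and $1\le D\le n$, there is an advice string
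of $O((n^2\log n)/D)$ bits such that any entry of the Boolean product $AB$ can be
computed from the whole advice and $O(D^2)$ adaptively chosen entries of $A$ and $B$.
\end{corollary}

\begin{proof}
Each entry of $AB$ is an OR of terms with two literals. Apply
Theorem~\ref{thm:general} with $N=2n^2$, $k=2$, $q=O(\log n)$ and $g=1$.
\end{proof}

For instance, $O(n^2/\log n)$ bits of advice reduce the number of entries read from
$\Theta(n)$ to $O(\log^4n)$.

\section{A Lower Bound for Local Advice}

In this section we prove:

\begin{reminder}{Theorem~\ref{thm:lower}}
Let $k=\binom h2$, and consider an $\ell$-local data structure for online
$K_h$-detection with redundancy $r$ that probes at most $t$ matrix entries.
(a)~If $\ell=n^{o(1)}$ and $1\le D\le n^{1/k}$, then $r\ge n^{2-o(1)}/D$ or
$t\ge n^{1-o(1)}D^k$. (b)~If $1\le\ell<k$, then $r+t\ge n^{2-o(1)}$.
\end{reminder}

We will find a graph $G$ and a $K_h$-free query $S$ that contains many edge-disjoint
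potential cliques, each of which could be added to $G$ without violating
$\Phi_{\xi(G)}$. The query has to probe an entry in each of them. Throughout,
``clique'' means a copy of $K_h$, identified with its set of $k$ edges.

\paragraph{The host graph.} The graph $G$ will be a random subgraph of a host graph
of Ruzsa--Szemer\'edi type~\cite{RS}. We force linear relations among vectors by
prescribing their inner products. This device goes back to Behrend~\cite{Beh}, and
Gowers and Janzer~\cite{GJ} use it for cliques. Here some of the vectors name a query
instead of a vertex.

Let $s=\lceil\sqrt{\log n}\,\rceil$, let $M$ be the largest integer with
$h(h^2M)^s\le n$, and let $L=h^2M$. For large $n$ we have
$M=2^{\Theta(\sqrt{\log n})}$ and $M^s\ge n/(h(2h^2)^s)=n^{1-o(1)}$.

\begin{lemma}\label{lem:host}
Let $0\le\alpha,\beta\le s$ be integers, with $\alpha=0$ if $h=2$. There are an
$n$-vertex graph $C$ and at most $M^{s+\alpha-\beta}$ vertex sets $S_z$ with the
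following properties, where $\cT_z$ is the set of all cliques in $C[S_z]$ and
$\cT=\bigcup_z\cT_z$.
\begin{enumerate}
\item[(i)] The families $\cT_z$ are pairwise disjoint, and
$|\cT|\ge M^{2s+\alpha}/n^{o(1)}$.
\item[(ii)] For each $z$, the cliques in $\cT_z$ are edge-disjoint, and each vertex
lies in at most $(3L)^\beta$ of them.
\item[(iii)] Two distinct cliques in $\cT$ share at most one edge, and each edge lies
in at most $M^\alpha$ cliques of $\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\{0,\dots,M-1\}^s$ and $\Lambda=\{0,\dots,L-1\}^s$. Let $\pi$ be the linear
map that sets the first $\beta$ coordinates of a vector to zero. Let $Q_1$ consist of
the vectors in $Q$ that are supported on the first $\alpha$ coordinates, and let
$Q_2=\pi(Q)$. Then $|Q_1|=M^\alpha$ and $|Q_2|=M^{s-\beta}$.

A \emph{configuration} is a tuple
$(a_0,\dots,a_{h-1},z_1,z_2)\in\Lambda^h\times Q_1\times Q_2$. It is \emph{aligned}
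if there are $u,v\in\mathbb Z^s$ with
\begin{equation}\label{eq:aligned}
a_i=u+iv+i^2z_1\quad(0\le i<h),\qquad \pi v=z_2.
\end{equation}
Equivalently,
\[
\|a_{i-1}-2a_i+a_{i+1}-2z_1\|^2=0\quad(1\le i\le h-2),\qquad
\|\pi(a_1-a_0-z_1-z_2)\|^2=0.
\]
Write $[a,a']=(\langle a,a'\rangle,\langle\pi a,\pi a'\rangle)$. The \emph{profile}
of a configuration is the $(h+2)\times(h+2)$ table of the values $[\cdot,\cdot]$
between its vectors. Expanding the squared norms shows that the profile determines
whether the configuration is aligned.

There are at most $(sL^2)^{2(h+2)^2}=n^{o(1)}$ profiles. The triples
$(u,v,z_1)\in Q\times Q\times Q_1$ give distinct aligned configurations
through~\eqref{eq:aligned}; the vectors $a_i$ lie in $\Lambda$ because
$1+i+i^2\le h^2$. So some profile $\Gamma$ is shared by at least
$M^{2s+\alpha}/n^{o(1)}$ aligned configurations, and every configuration with profile
$\Gamma$ is aligned.

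The vertices of $C$ are the pairs $(i,a)$ with $0\le i<h$ and $a\in\Lambda$, padded
with isolated vertices. Join $(i,a)$ to $(j,a')$ if $i\ne j$ and $[a,a']$ is the
entry of $\Gamma$ for the positions of $a_i$ and $a_j$. Consider each
$z=(z_1,z_2)\in Q_1\times Q_2$ for which $[z_1,z_1]$, $[z_1,z_2]$ and $[z_2,z_2]$
agree with $\Gamma$. Let $S_z$ consist of the vertices $(i,a)$ for which $[a,a]$,
$[a,z_1]$ and $[a,z_2]$ agree with $\Gamma$ when $a$ is put in the position of $a_i$.
A clique of $C$ has one vertex for each $i$. Hence the cliques in $\cT_z$ correspond
exactly to the configurations with profile $\Gamma$ that end in $z$. All of them
satisfy~\eqref{eq:aligned}.

A clique in $\cT$ determines $z_1$: it is half the second difference of the $a_i$ if
$h\ge3$, and it is zero if $h=2$. The clique then determines $v$ and $z_2$. So the
families $\cT_z$ are disjoint, and (i) follows.

Given $z_1$, any two vertices of a clique in $\cT$ determine $u$ and $v$, and hence
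the clique. This gives the first part of (ii) and the second part of (iii). Any three
vertices determine $u$, $v$ and $z_1$ by interpolation. Two distinct edges span at
least three vertices, so the first part of (iii) follows.

Finally, given $z$ and one vertex, a clique in $\cT_z$ is determined by
$v=a_1-a_0-z_1$. The last $s-\beta$ coordinates of $v$ are fixed by $z_2$. Each of
the others lies strictly between $-2L$ and $L$. This gives the second part of (ii).
\end{proof}

\paragraph{Two probabilistic tools.} We need to show that a formula with narrow
clauses rarely forbids many additions to a random graph that satisfies it. Statements
of this kind for single bit flips go back to~\cite{PPZ,MW}. We use the following
resampling argument.

\begin{lemma}\label{lem:resample}
Let $G$ have a finite product distribution, and let $\cB\subseteq\Phi$ be events. For
a set $R$ of coordinates, let $f(G,R)$ be the probability that $\Phi$ holds after the
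coordinates of $G$ in $R$ are resampled. Let $R$ be random and independent of $G$. If
$\Pr_R[f(G,R)\le\gamma]\ge\eta>0$ for every $G\in\cB$, then $\Pr[\cB]\le\gamma/\eta$.
\end{lemma}

\begin{proof}
For fixed $R$, the value $f(G,R)$ is the conditional probability of $\Phi$ given the
coordinates outside $R$. Hence $\Pr_G[G\in\Phi\text{ and }f(G,R)\le\gamma]\le\gamma$.
The average of the left side over $R$ is at least $\eta\Pr[\cB]$.
\end{proof}

We also use Janson's inequality~\cite{Jan}, in the following form. Let $\mathcal A$
be a nonempty family of nonempty subsets of a finite set, and keep each element of
that set independently with probability $p$. Let $\mu=\sum_{A\in\mathcal A}p^{|A|}$.
Let $\Delta=\sum p^{|A\cup B|}$, where the sum is over ordered pairs of intersecting
members of $\mathcal A$, including $A=B$. Then the probability that no member of
$\mathcal A$ is kept in full is at most $\exp(-\mu^2/(2\Delta))$.

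Both parts of the theorem use the same terminology. Let $\Phi$ be a CNF formula with
at most $\ell$ literals per clause, and let $G$ satisfy $\Phi$. A clique $K\in\cT$ is
\emph{blocked} if $G\cup K$ violates $\Phi$. In that case we fix a violated clause,
and write $V_K$ for its set of at most $\ell$ variables. Let $\cB_\Phi$ be the event
that $G$ satisfies $\Phi$ and at least half of $\cT$ is blocked. Set
$\delta=1/(2\ell)$, so that $(1-\delta)^\ell\ge1/2$.

\paragraph{Proof of part (a).} Let $\sigma$ be the largest integer with
$M^\sigma\le D$ and $k\sigma\le s$. Either $M^{\sigma+1}>D$ or
$M^{\sigma+1}>M^{s/k}=n^{1/k-o(1)}$. In both cases $M^\sigma\ge D/n^{o(1)}$. Apply
Lemma~\ref{lem:host} with $\alpha=(k-1)\sigma$ and $\beta=k\sigma$. Form $G$ by
keeping each edge of $C$ independently with probability
\[
p=\frac1{16h(3L)^\sigma}=\frac{n^{-o(1)}}{M^\sigma}.
\]

\emph{Few cliques are blocked.} Fix $\Phi$ and $G\in\cB_\Phi$. Let $R$ contain each
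edge of $C$ independently with probability $\delta$. Call a blocked clique $K$
\emph{exposed} if $K\subseteq R$ and $R$ is disjoint from $V_K\setminus K$. This has
probability at least $\delta^k/2$, so the expected fraction of $\cT$ that is exposed
is at least $\delta^k/4$. With probability at least $\delta^k/8$, the fraction is
therefore at least $\delta^k/8$.

Fix such an $R$, and resample the edges in $R$ to get $G'$. If $G'$ contains an
exposed clique $K$, then $G'$ agrees with $G\cup K$ on $V_K$, and so violates $\Phi$.
Apply Janson's inequality to the exposed cliques, all of which lie inside $R$. We have
$\mu\ge\delta^kp^k|\cT|/8$. By Lemma~\ref{lem:host}(iii) and $M^\sigma p\le1$,
\[
\Delta\le\mu\,(1+kM^\alpha p^{k-1})\le(k+1)\mu.
\]
Thus $f(G,R)\le\exp(-\mu/(2k+2))$, and Lemma~\ref{lem:resample} gives
\[
\Pr[\cB_\Phi]\le\frac8{\delta^k}\exp\Big(-\frac{\delta^kp^k|\cT|}{16(k+1)}\Big).
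\]
Here $\delta^k=n^{-o(1)}$ and
$p^k|\cT|\ge M^{2s-\sigma}/n^{o(1)}\ge n^{2-o(1)}/D$. So
$\Pr[\cB_\Phi]\le2^{-\rho-2}$ for some $\rho\ge n^{2-o(1)}/D$ that does not depend on
$\Phi$.

If $r>\rho$, we are done. Otherwise, take a union bound over the $2^r$ formulas
$\Phi_\xi$. With probability at least $3/4$, fewer than half of the cliques in $\cT$
are blocked with respect to $\Phi_{\xi(G)}$.

\medskip
\emph{Choosing the query.} Call $K\in\cT_z$ \emph{spoiled} if it shares a vertex with
a clique of $\cT_z$ that is contained in $G$ (possibly $K$ itself). By
Lemma~\ref{lem:host}(ii), this has probability at most $h(3L)^\beta p^k\le1/16$. By
Markov's inequality, with probability at least $3/4$, at most a quarter of $\cT$ is
spoiled.

We can therefore fix $G$ so that at least a quarter of the cliques in $\cT$ are
neither blocked nor spoiled. Call these cliques \emph{free}. For some $z$, the number
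of free cliques in $\cT_z$ is at least
\[
\frac{|\cT|}{4M^{s+\alpha-\beta}}\ge\frac{M^{s+k\sigma}}{n^{o(1)}}\ge n^{1-o(1)}D^k.
\]
Obtain $S$ from $S_z$ by removing every vertex that lies in a clique of $G[S_z]$.
Then $G[S]$ is $K_h$-free. Since $G\subseteq C$, all cliques of $G[S_z]$ belong to
$\cT_z$. Hence every free $K\in\cT_z$ has all its vertices in $S$.

For each such $K$, the graph $G\cup K$ satisfies $\Phi_{\xi(G)}$ and has a clique
inside $S$. By Definition~\ref{def:local}, it must differ from $G$ on a probed entry.
So the query $S$ probes an entry of $K$. These cliques are edge-disjoint, and hence
$t\ge n^{1-o(1)}D^k$. Taking $D=n^{1/(k+1)}$ gives the bound on $r+t$. \hfill$\Box$

\paragraph{Proof of part (b).} Apply Lemma~\ref{lem:host} with $\alpha=0$ and
$\beta=s$. There is now a single set $S_z$, which we call $S$. The cliques of $C[S]$
form an edge-disjoint family $\cT$ of size $n^{2-o(1)}$. For each $K\in\cT$
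independently, put into $G$ all edges of $K$ except one, chosen uniformly at random.
This is a product distribution with one coordinate per clique, and $G[S]$ is always
$K_h$-free.

Fix $\Phi$ and $G\in\cB_\Phi$. Let $R$ contain each clique of $\cT$ independently
with probability $\delta$. This time, call a blocked clique $K$ exposed if $K\in R$
and no other clique of $R$ has an edge in $V_K$. This has probability at least
$\delta/2$. As before, with probability at least $\delta/8$, at least
$\delta|\cT|/8$ cliques are exposed.

Since $|V_K|\le\ell<k$, each exposed $K$ has an edge $e_K\notin V_K$. Resample the
cliques in $R$. If $e_K$ becomes the omitted edge of $K$, then the new graph agrees
with $G\cup K$ on $V_K$, and so violates $\Phi$. These events are independent, and
each has probability $1/k$. By Lemma~\ref{lem:resample},
\[
\Pr[\cB_\Phi]\le\frac8\delta\exp\Big(-\frac{\delta|\cT|}{8k}\Big)=2^{-\Omega(|\cT|)}.
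\]
By a union bound, either $r=\Omega(|\cT|)$, or there is a graph $G$ in the support
for which fewer than half of the cliques are blocked with respect to
$\Phi_{\xi(G)}$. In the second case, the query $S$ must probe an entry of every
unblocked clique, so $t\ge|\cT|/2$. \hfill$\Box$

\subsection{Beyond Fixed Patterns}\label{sec:diam}

The absence of a common neighbor of two vertices cannot be expressed by a term of
constant width. This already leads to a well-known problem. In \emph{online
orthogonal vectors}, we store sets $p_1,\dots,p_N\subseteq[d]$, and a query
$y\subseteq[d]$ asks whether some $p_i$ is disjoint from $y$. Up to doubling $d$,
this is the detection version of binary partial match; see~\cite{BOR,GGKS}. To our
knowledge, no data structure with polynomial space and $N^{1-\Omega(1)}$ probes of
logarithmic-size words is known, even for $d=\log^3N$.

\begin{proposition}
Let $0<\eps<1$. Suppose that every $n$-vertex graph $G$ has a polynomial-space data
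structure that decides whether $G[S]$ has diameter at most two with $O(n^{2-\eps})$
probes. Then for all $d\le N$, online orthogonal vectors has a polynomial-space data
structure with $O((Nd)^{1-\eps/2})$ probes.
\end{proposition}

\begin{proof}
Take vertex sets $A$ and $B$ of sizes $\lceil\sqrt{Nd}\,\rceil$ and
$\lceil\sqrt{N/d}\,\rceil$. Assign a stored set $p_{ab}$ to each
$(a,b)\in A\times B$, using every stored set at least once. Add the vertex set
$W=B\times[d]$. Join $(b,j)$ to $b$, and to each $a\in A$ with $j\in p_{ab}$.
Finally, add two adjacent hubs, one joined to all of $A\cup W$ and the other to all
of $B\cup W$. The graph has $O(\sqrt{Nd})$ vertices.

Given $y$, let $S$ omit only the vertices $(b,j)$ with $j\notin y$. The hubs put
every pair of vertices of $S$ within distance two, except for the pairs in
$A\times B$. Such a pair $(a,b)$ is within distance two in $G[S]$ exactly when
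$p_{ab}$ meets $y$.
\end{proof}

\section{Conclusion}

The cell probe savings that Larsen and Williams found for independent set queries
extend to every fixed pattern, and more generally to short queries of constant width
with few hits. For cliques, the resulting trade-off is optimal up to $n^{o(1)}$
factors among $n^{o(1)}$-local data structures.

The main open question is whether locality can be dropped from the lower bound. For
triangles, this would rule out $r=t=n^{7/4-\eps}$. That is well beyond the trade-off
$rt=\tilde\Omega(n^3)$ known for matrix-vector products~\cite{CKL}, and for linear
problems, strong systematic lower bounds are tied to matrix rigidity~\cite{NR}. It is
equally possible that algebraic advice helps, or that one can do better with a large
advice string of which each query reads only a part. Theorem~\ref{thm:lower} excludes
neither.

Two other questions seem more approachable. What is the right exponent for patterns
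other than cliques? Our lower bound uses every pair of vertices of the pattern to fix
an inner product. And can the minimum-weight triangle of $G[S]$ be found with
$O(n^{2-\eps})$ probes when the edges carry arbitrary word-size weights?

\end{document}
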